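\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{openproblem}{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sm}{\mathsf{m}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
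\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Div}{div}

\title[The diameter of the set of empirical Kantorovich potentials]{Exact Asymptotics for the Diameter of the Set of Empirical Kantorovich Potentials on the Cube in Dimension $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines, to leading order, by how much uniqueness of Kantorovich potentials fails in the quadratic matching of two independent uniform samples of size $N$ in $[0,1]^d$, $d\geq3$. The $L^\infty$ diameter of the set of optimal potentials, modulo constants, is asymptotic in probability and in all moments to
\[
2\Big(\frac{2^{d-2}}{d\,\omega_d}\,\frac{\log N}{N}\Big)^{2/d},
\]
where $\omega_d$ is the volume of the unit ball. In probability, this is twice the squared Hausdorff distance between the cube and the union of the two samples. For any two densities bounded above and below on the cube, we prove an upper bound of the same order.

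The proof has two main ingredients. An identity between volumes of projections of the dual polytope and determinants of a graph Laplacian shows that large scales do not contribute. An entropy inequality for transport maps on the whole space then identifies the worst local configuration.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

For compactly supported probability measures $\rho,\mu$ on $\R^d$, the dual of the quadratic optimal transport problem is
\begin{equation}\label{eq:dual}
\max\Big\{\int\phi\,\di\rho+\int\phi'\,\di\mu\ :\ \phi(x)+\phi'(y)\leq\|x-y\|^2\Big\}.
\end{equation}
Let $\Phi(\rho,\mu)$ be the set of first components of maximisers, the \emph{Kantorovich potentials}. Ford \cite{Ford} proposed to measure their non-uniqueness by
\[
\diam_{L^\infty}\Phi(\rho,\mu):=\sup_{\phi_0,\phi_1\in\Phi(\rho,\mu)}\ \inf_{l\in\R}\|\phi_0-\phi_1-l\|_{L^\infty(\rho)},
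\]
and bounded this quantity, at small scales, by the square root of the Hausdorff distance $d_H$ from $\spt\rho$ to a regular connected set.

We study the empirical case. Throughout, $d\geq3$ and $\Omega=[0,1]^d$. Given independent points $X_1,\dots,X_N\sim\rho$ and $Y_1,\dots,Y_N\sim\mu$ in $\Omega$, set
\[
\rho_N=\frac1N\sum_{i}\delta_{X_i},\qquad \mu_N=\frac1N\sum_i\delta_{Y_i},\qquad \mathcal D_N=\diam_{L^\infty}\Phi(\rho_N,\mu_N),\qquad \ell=\Big(\frac{\log N}{N}\Big)^{1/d}.
\]
This problem is as far as possible from the graph criterion for uniqueness in \cite[Theorem 1.3]{Ford}: the optimal plan is a matching, so its graph has $N$ components. For uniform samples, \cite[Theorem 1.8]{Ford} gives $\E\mathcal D_N\leq C\ell^{1/2}$. We ask:
\begin{enumerate}[label=(\Roman*)]
\item What is the true size of $\mathcal D_N$?
\item Which feature of the samples determines it?
\end{enumerate}

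\subsection{Contributions}
Our main result answers both questions for uniform samples. Let $\omega_d$ be the volume of the unit ball, and put
\[
r_d:=\Big(\frac{2^{d-2}}{d\,\omega_d}\Big)^{1/d}.
\]

\begin{theorem}\label{thm:main}
Let $d\geq3$ and let $\rho=\mu$ be the uniform measure on $\Omega$. As $N\to\infty$,
\[
\Big(\frac{N}{\log N}\Big)^{2/d}\,\mathcal D_N\longrightarrow 2r_d^2
\]
in probability and in $L^q$ for every $q<\infty$. Moreover, in probability,
\begin{equation}\label{eq:haus}
\frac{\diam_{L^\infty}\Phi(\rho_N,\mu_N)}{d_H(\spt\rho_N\cup\spt\mu_N,\ \Omega)^2}\longrightarrow 2 .
\end{equation}
\end{theorem}

For example, $\mathcal D_N\sim2(\log N/(2\pi N))^{2/3}$ when $d=3$. The diameter is therefore governed by a Hausdorff distance, as in \cite{Ford}, but through its square, and the relevant set is the pooled sample. The lower bound comes from matched pairs that sit alone at the centre of a ball avoided by all other points of both samples. The main work is to show that nothing else does better.

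The order of the upper bound needs no regularity of the densities.

\begin{assumption}\label{ass}
The measures $\rho,\mu$ have Borel densities on $\Omega$ with values in $[\Theta^{-1},\Theta]$, for some $\Theta\geq1$.
\end{assumption}

\begin{theorem}\label{thm:rough}
Let $d\geq3$ and let Assumption \ref{ass} hold. For every $A>0$ there is $C(d,\Theta,A)$ such that, for all large $N$,
\[
\Prob\big[\mathcal D_N>C(\log N/N)^{2/d}\big]\leq N^{-A}.
\]
\end{theorem}

Along the way we show that, for uniform samples and $d\geq3$, the longest edge of the quadratic optimal matching is $O(\ell)$ with high probability (Proposition \ref{prop:disp}). This is the order attained by the matching that minimises the longest edge \cite{SY}.

\subsection{The width metric}
We sketch the upper bound. Label the points so that $X_i$ is matched to $Y_i$. The half-space description in \cite[Proposition 4.1]{Ford} confines $\phi(X_i)-\phi(X_j)$ to an interval. Its half-length $W(i,j)$ satisfies the triangle inequality, and $\mathcal D_N=\max W$. It is thus enough to find a radius at which every $W$-ball contains more than half of the indices.

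At short range we use
\begin{equation}\label{eq:mid}
W(i,j)\leq\langle X_i-X_j,Y_i-Y_j\rangle\leq\|Z_i-Z_j\|^2,\qquad Z_i:=\tfrac12(X_i+Y_i).
\end{equation}
After a blow-up at scale $\ell$, we show that removing the midpoints from a region costs at least twice its volume in entropy, which is the cost of removing both samples from it. As a result, every $W$-ball of radius $(r_d^2+\varepsilon)\ell^2$ contains all the indices in some Euclidean ball of radius $K\ell$, for any fixed $K$.

Chaining \eqref{eq:mid} across the cube would lose a factor of about $N^{1/d}$, so long range needs another argument. We construct a weighted sum $V(t)$ of volumes of projections of the dual polytope. Its expectation is that of a ratio of Laplacian determinants on the complement of the $W$-ball of radius $t$, and it decays at a rate of order $N$ times the capacity of that ball. A Euclidean ball of radius $K\ell$ has capacity of order $(K\ell)^{d-2}$. The additional radius needed to reach half of the indices is then $O(K^{2-d}\ell^2)$, which is negligible for large $K$.

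\subsection{Related works}
The closest work is \cite{Ford}, which gives the best earlier bound on $\mathcal D_N$ that we are aware of. That bound covers general costs and arbitrary targets, which ours do not. Its counterpart for optimal plans is in \cite{Ford2}. Rates and a central limit theorem for semi-discrete potentials, where only one measure is sampled, are proved in \cite{GMS}.

The dual optimal set of a matching is closely related to the core of the assignment game \cite{SS}. The size of the core has been bounded for independent match values \cite{HR} and for finitely many types \cite{KSS}.

Several tools below adapt existing ideas. Mordant \cite{Mordant} uses a rooted shortest-path potential as a chart, together with the matrix-tree theorem, for assignments with independent costs. Spanning trees in the assignment problem are also studied in \cite{CSS}. Dempster \cite{Dempster} found Dirichlet laws for the extreme vertices of a related random polytope; see also \cite{JGED}. Our argument needs forests with any number of roots, and their factorisation over a $W$-ball.

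Lemma \ref{lem:poinc} is a form of the inequality of Delalande and M\'erigot \cite{DM}. The linearisation in Proposition \ref{prop:disp} follows \cite{CLPS,AST}; a quantitative theory is developed in \cite{GHO}. Proposition \ref{prop:ent} is an infinite-mass relative of McCann's displacement convexity \cite{McCann}, and its proof uses the volume element of \cite{KMW}. The asymptotics of the Hausdorff distance in \eqref{eq:haus} belong to the theory of covering radii \cite{RS}.

\subsection{Open problems}
\begin{openproblem}
What are the asymptotics of $\mathcal D_N$ when $d=2$?
\end{openproblem}
In the plane, enlarging a small ball by a fixed factor barely changes its capacity, so we expect all scales to contribute.
\begin{openproblem}
Does $\mathcal D_N/\ell^2$ converge for smooth positive densities $\rho\neq\mu$?
\end{openproblem}

\subsection{Structure of the paper}
\begin{itemize}
\item Section \ref{sec:prelim} describes the dual polytope and fixes notation.
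\item Section \ref{sec:growth} proves the growth estimate for $W$-balls, and Theorem \ref{thm:rough}.
\item Section \ref{sec:entire} treats transport maps on $\R^d$. It is deterministic.
\item Section \ref{sec:exact} proves Theorem \ref{thm:main}.
\end{itemize}

\section{Kantorovich potentials of a matching}\label{sec:prelim}

Assumption \ref{ass} is in force and $N$ is large. We write $[N]=\{1,\dots,N\}$ and $B_r=B(0,r)$, and $|\cdot|$ denotes volume or cardinality. In the probabilistic statements, $c,C>0$ depend only on $d$, $\Theta$ and, where one is present, the exponent $A$.

\subsection{The dual polytope}
Condition on $Y=(y_1,\dots,y_N)$; these points are almost surely distinct. For $\psi\in\R^N$ and $x\in\Omega$, define
\[
\varphi_\psi(x)=\max_j\big(\langle x,y_j\rangle-\psi_j\big),\qquad G_\psi(x,j)=\varphi_\psi(x)+\psi_j-\langle x,y_j\rangle\geq0 .
\]
The \emph{gap} $G_\psi(\cdot,j)$ is convex and $\sqrt d$-Lipschitz. Its zero set in $\Omega$ is the Laguerre cell $L_j=L_j(\psi)$. For $\bx\in\Omega^N$, let
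\[
\Psi(\bx)=\{\psi:x_i\in L_i(\psi)\ \ \forall i\}=\{\psi:\psi_i-\psi_j\leq\langle x_i,y_i-y_j\rangle\ \ \forall i,j\}.
\]
By duality, this set is non-empty exactly when the matching $x_i\mapsto y_i$ is optimal. The optimal matching is almost surely unique, and we relabel the $X_i$ so that it is the identity. The conditional law of the relabelled sample $\mathbf X$ is
\begin{equation}\label{eq:law}
N!\,\one\{\Psi(\bx)\neq\emptyset\}\,\rho^{\otimes N}(\di\bx).
\end{equation}
The elements of $\Phi(\rho_N,\mu_N)$ are given by $\phi(X_i)=\|X_i\|^2-2\langle X_i,Y_i\rangle+2\psi_i$ with $\psi\in\Psi(\mathbf X)$. It makes no difference whether the constraint in \eqref{eq:dual} is imposed everywhere or only on the supports \cite[Appendix B]{Ford}.

Suppose $\Psi(\bx)\neq\emptyset$, and give the directed edge $i\to j$ the length $\langle x_i,y_i-y_j\rangle$. There are no negative cycles. Let $\lambda(i,j)$ be the length of a shortest path from $i$ to $j$. Every $\psi\in\Psi(\bx)$ satisfies $\psi_i-\psi_j\leq\lambda(i,j)$, with equality for
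\[
\psi^j:=\lambda(\cdot,j)\in\Psi(\bx).
\]
Hence $W(i,j):=\lambda(i,j)+\lambda(j,i)$ is a pseudometric, and
\begin{equation}\label{eq:diamW}
\mathcal D_N=\max_{i,j}W(i,j).
\end{equation}
Paths with one edge give \eqref{eq:mid}. In particular $\mathcal D_N\leq d$.

For $\psi\in\Psi(\bx)$, the number $d_\psi(i,j):=\lambda(i,j)-\psi_i+\psi_j$ is the shortest-path distance for the non-negative edge lengths $G_\psi(x_i,j)$. Thus
\begin{equation}\label{eq:Wgap}
W(i,j)=d_\psi(i,j)+d_\psi(j,i),\qquad W(o,j)=d_{\psi^o}(o,j)\leq G_{\psi^o}(x_o,j).
\end{equation}
Given a root $o\in[N]$, we write $S_t=S_t(o)=\{j:W(o,j)\leq t\}$.

\subsection{The Laguerre network}
For $i\neq j$, set
\[
m_i=\rho(L_i),\qquad \sigma_{ij}=\frac{\rho(x)\,\mathcal H^{d-1}|_{L_i\cap L_j}}{\|y_i-y_j\|},\qquad w_{ij}=\sigma_{ij}(\Omega),
\]
where $\rho(x)$ is the density. Call $\psi$ \emph{regular} if all $m_i>0$. Let $\sm=\operatorname{diag}(m_i)$, and let $\sL$ be the Laplacian with quadratic form $\cE(\xi)=\sum_{i<j}w_{ij}(\xi_i-\xi_j)^2$.

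Let $\psi$ be regular, let $S\subset[N]$ be non-empty, and put $U=[N]\setminus S$. A subscript $U$ denotes restriction to the indices in $U$. Let $\Lambda_1(S)\leq\Lambda_2(S)\leq\cdots$ be the eigenvalues of $\sm_U^{-1}\sL_U$, with $\Lambda_1([N])=\infty$. Thus $\Lambda_1(S)$ is the infimum of $\cE(\xi)/\sum_im_i\xi_i^2$ over non-zero $\xi$ vanishing on $S$, and it increases with $S$.

\subsection{Reflection}
Let $\Gamma$ be the group generated by the reflections in the facets of $\Omega$. Then $\|x-\gamma y\|\geq\|x-y\|$ for $x,y\in\Omega$ and $\gamma\in\Gamma$. We may therefore extend $\varphi_\psi$ to $\R^d$ by
\[
\varphi_\psi=\tfrac12\|\cdot\|^2+u_\psi,\qquad u_\psi(x)=\max_{j,\gamma}\Big(\tfrac12\|y_j\|^2-\psi_j-\tfrac12\|x-\gamma y_j\|^2\Big).
\]
The extension is convex, $u_\psi$ is $\Gamma$-invariant, and $\gamma y_j\in\partial\varphi_\psi(\gamma x)$ whenever $x\in L_j$. We extend $G_\psi$ accordingly.

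For a measure $\alpha$ on $\Omega$, let $\tilde\alpha=\sum_\gamma\gamma_\#\alpha$. Then $\nabla\varphi_\psi$ pushes $\tilde\rho$ to $\tilde\nu_\psi$, where $\nu_\psi=\sum_jm_j\delta_{y_j}$. The Lipschitz constant of $u_\psi$ is
\[
M(\psi):=\max\{\|y-x\|:y\in\partial\varphi_\psi(x)\}\leq\sqrt d .
\]
Finally, subtracting $G_\psi(y_j,j)\geq0$ from $G_\psi(x,j)$ gives
\begin{equation}\label{eq:gaplower}
G_\psi(x,j)\geq\tfrac12\|x-y_j\|^2+u_\psi(x)-u_\psi(y_j).
\end{equation}

\section{Growth of balls in the width metric}\label{sec:growth}

\subsection{Spectral bounds}
Say that $\varphi_\psi$ is \emph{$h$-flat} on $Q$ if it has oscillation at most $h$ on $Q$ after subtraction of some affine function. We identify $\xi\in\R^N$ with the function equal to $\xi_i$ on $L_i$, and write $\xi_Q$ for its Lebesgue average on $Q$. The following inequality is proved in Appendix \ref{app:poinc}.

\begin{lemma}\label{lem:poinc}
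If $\psi$ is regular and $\varphi_\psi$ is $h$-flat on a convex body $Q\subset\Omega$, then
\[
\int_Q|\xi-\xi_Q|^2\di x\leq Ch\sum_{i<j}\sigma_{ij}(\Int Q)(\xi_i-\xi_j)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:spec}
Let $\psi$ be regular and $S\neq\emptyset$.
\begin{enumerate}[(i)]
\item $\Lambda_{n+1}(S)\geq cn^{2/d}$ for $1\leq n<N-|S|$.
\item Let $Q_0\subset Q_1\subset\dots\subset Q_n=\Omega$, $n\geq1$. Suppose that $Q_0$ has positive volume and is covered by the cells $L_i$, $i\in S$. Suppose that, for $j\geq1$, $Q_j$ is a convex body on which $\varphi_\psi$ is $h_j$-flat. Then
\[
\Lambda_1(S)^{-1/2}\leq C\sum_{j=1}^n\big(h_j/|Q_{j-1}|\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the polytope approximation of \cite{Dudley}. The bounded set $\{x+y_j:j\in[N],\ x\in L_j\}$ contains a $\delta$-net with at most $n$ points, where $\delta=Cn^{-1/d}$. If $x\in L_j$, $x'\in L_k$ and $\|x+y_j-x'-y_k\|\leq\delta$, then
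\[
0\leq G_\psi(x,k)\leq G_\psi(x,k)+G_\psi(x',j)=\langle x-x',y_j-y_k\rangle\leq\delta^2/4 .
\]
So on $\Omega$, $\varphi_\psi$ is within $\delta^2/4$ of the maximum of at most $n$ of its affine pieces. The regions where these pieces are maximal divide $\Omega$ into at most $n$ convex bodies, on each of which $\varphi_\psi$ is $\delta^2$-flat. If $\xi$ has zero average on each body, Lemma \ref{lem:poinc} gives $\sum m_i\xi_i^2\leq C\delta^2\cE(\xi)$. The min-max principle concludes.

(ii) If $\xi$ vanishes on $S$, then $\xi_{Q_0}=0$. By Jensen's inequality and Lemma \ref{lem:poinc},
\[
|\xi_{Q_j}-\xi_{Q_{j-1}}|^2\leq Ch_j\cE(\xi)/|Q_{j-1}|,\qquad \int_\Omega|\xi-\xi_\Omega|^2\leq Ch_n\cE(\xi).
\]
Add the square roots of these bounds.
\end{proof}

\subsection{Forest coordinates}
Fix $Y$ and a root $o$, and normalise $\psi_o=0$. A \emph{forest} $F$ is a spanning forest of $[N]$ with one root in each tree. Its roots are $o$ and the elements of a set $\cR=\cR(F)\subset[N]\setminus\{o\}$. The parent of a non-root $i$ is denoted $i^+$.

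For $b\in\R^{\cR}$, with the convention $b_o=0$, define $\psi=\psi^{F,b}(\bx)$ by
\[
\psi_k=b_k\ \text{ at the roots},\qquad \psi_i-\psi_{i^+}=\langle x_i,y_i-y_{i^+}\rangle\ \text{ elsewhere}.
\]
Call $(F,b)$ \emph{feasible} if $\psi^{F,b}\in\Psi(\bx)$. In that case the branches of $F$ are shortest paths, and
\begin{equation}\label{eq:ext}
b_k-b_l\leq\lambda(k,l)\quad\forall k,l\in\cR\cup\{o\},\qquad\psi^{F,b}_i=\min_{k\in\cR\cup\{o\}}\big(b_k+\lambda(i,k)\big).
\end{equation}

Conversely, for almost every $\bx$, distinct simple paths with the same endpoints have different lengths, and no simple cycle has length zero. Fix such an $\bx$ with $\Psi(\bx)\neq\emptyset$, and fix $\cR$. For almost every $b$ satisfying the inequalities in \eqref{eq:ext}, the minimum in \eqref{eq:ext} is attained at a unique $k$ for each $i$. Following the shortest path from $i$ to this $k$ produces the unique $F$ with $\cR(F)=\cR$ for which $(F,b)$ is feasible. For $\cR=\emptyset$ this is a spanning tree, and $\psi^{F}=\psi^o$.

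\begin{lemma}\label{lem:chart}
Let $\sigma_{F,\psi}$ be the product measure on $\Omega^N$ whose $i$-th factor is $\rho|_{L_i}$ if $i$ is a root, and $\sigma_{ii^+}$ otherwise. For every Borel function $H\geq0$,
\begin{equation}\label{eq:chart}
\E\Big[\int\one\{(F,b)\text{ feasible}\}\,H(\mathbf X,\psi^{F,b})\,\di b\ \Big|\ Y\Big]=N!\int_{\mathcal O}\int H(\bx,\psi)\,\sigma_{F,\psi}(\di\bx)\,\di\psi,
\end{equation}
where $\mathcal O=\{\psi\text{ regular}:\psi_o=0\}$. In particular $\psi^o$ is almost surely regular. Given $Y$, the law of $m(\psi^o)$ is at most $N$ times the uniform law on the simplex.
\end{lemma}

\begin{proof}
Use \eqref{eq:law}. For each non-root $i$, slice $\rho(\di x_i)$ by the value $s_i=\langle x_i,y_i-y_{i^+}\rangle$. The linear map $(b,s)\mapsto\psi$ is triangular with unit diagonal. On the slice, the condition $x_i\in L_i$ is the same as $x_i\in L_i\cap L_{i^+}$. This gives \eqref{eq:chart} with the integral taken over $\{\psi_o=0\}$.

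When the other coordinates are fixed, $L_i$ is non-empty and null for at most one value of $\psi_i$. So for almost every $\psi\notin\mathcal O$, either some cell is empty or $m_o=0$. In both cases $\sigma_{F,\psi}=0$.

Now sum \eqref{eq:chart} over spanning trees. By the matrix-tree theorem, $\psi^o$ has density $N!\,m_o\det\sL_{[N]\setminus\{o\}}$ on $\mathcal O$. The map $\psi\mapsto m$ is Lipschitz, and the same slicing gives $\partial m_i/\partial\psi_j=w_{ij}$ almost everywhere for $i\neq j$. Since $m$ is unchanged when a constant is added to $\psi$, its differential is $-\sL$. It is injective on $\mathcal O$, because potentials for the source $\rho$ are unique \cite[Theorem 1.2]{Ford}. By the area formula, $(m_i)_{i\neq o}$ has density at most $N!$. The uniform law has density $(N-1)!$.
\end{proof}

So, at the price of a factor $N$ in probabilities, we may compute as if
\begin{equation}\label{eq:exp}
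m_i(\psi^o)=E_i/(E_1+\dots+E_N),
\end{equation}
where the $E_i$ are independent standard exponential variables, independent of $Y$. Outside an event of probability $e^{-cN}$, we have $N/2\leq\sum E_i\leq2N$, and at most $N/4$ of the $E_i$ are below $1/5$. Hence
\begin{equation}\label{eq:small}
\Prob\big[\,|\{i:m_i(\psi^o)<1/(10N)\}|>N/4\,\big]\leq e^{-cN}.
\end{equation}

\subsection{Volumes and determinants}
Fix $\kappa>0$. For $t\geq0$, call $(F,b)$ \emph{$t$-feasible} if it is feasible and $b_k+\lambda(o,k)>t$ for all $k\in\cR$. Let $n_t(F)$ be the number of indices outside $S_t$ that belong to the tree of $o$. Define
\[
V(t)=\sum_F\kappa^{|\cR|}\int\one\{(F,b)\ t\text{-feasible}\}\,\di b,\qquad
V^\sharp(t)=\sum_F\kappa^{|\cR|}\,n_t(F)\int\one\{(F,b)\ t\text{-feasible}\}\,\di b .
\]

\begin{lemma}\label{lem:ode}
Almost surely, $V(t)=1+\kappa\int_t^\infty V^\sharp(s)\,\di s$ for all $t\geq0$.
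\end{lemma}

\begin{proof}
By the discussion after \eqref{eq:ext}, $V(t)=\sum_{\cR}\kappa^{|\cR|}|\Pi_\cR(t)|$, where
\[
\Pi_\cR(t)=\{b\in\R^\cR:\ b_k-b_l\leq\lambda(k,l),\ \ t-\lambda(o,k)<b_k\leq\lambda(k,o)\quad\forall k,l\in\cR\}
\]
and $|\Pi_\emptyset(t)|=1$. Let $\cR\neq\emptyset$ and $b\in\Pi_\cR(t)$. Increase all coordinates of $b$ by the same amount $s-t$, until one of them first reaches its upper bound $\lambda(k,o)$. The resulting point lies in $\Pi_\cR(s)$. This operation is invertible and has unit Jacobian, so
\[
|\Pi_\cR(t)|=\int_t^\infty\sum_{k\in\cR}\mathcal H^{|\cR|-1}\big(\Pi_\cR(s)\cap\{b_k=\lambda(k,o)\}\big)\,\di s .
\]
The facet in this formula is empty unless $k\notin S_s$. If $k\notin S_s$, it is identified with the set of $b\in\Pi_{\cR\setminus\{k\}}(s)$ such that $\lambda(k,o)\leq b_l+\lambda(k,l)$ for all $l\in\cR\setminus\{k\}$. The remaining constraints $b_l\leq\lambda(l,k)+\lambda(k,o)$ hold automatically. Up to a null set, these are the $b$ whose forest places $k$ in the tree of $o$. Multiply by $\kappa^{|\cR|}$ and sum over $\cR$.
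\end{proof}

For regular $\psi$ and $S\ni o$, with $U=[N]\setminus S$, put
\[
D_S=\frac{\det(\sL_U+\kappa\sm_U)}{\det\sL_U}=\prod_n\Big(1+\frac\kappa{\Lambda_n(S)}\Big),\qquad \beta^S=\kappa(\sL_U+\kappa\sm_U)^{-1}m_U\in\R^U.
\]
Here $\det\sL_U>0$ by Lemma \ref{lem:spec}(ii). Fix $t_0\geq0$ and a family $\cS$ of subsets of $[N]$, which may depend on $Y$. For $t\geq t_0$, consider the decreasing events
\[
\cA_t=\{S_{t_0}\in\cS,\ |S_t|\leq N/2\}.
\]

\begin{proposition}\label{prop:det}
With $D$ and $\beta$ evaluated at $\psi^o$,
\[
\E[V(t)\one_{\cA_t}]=\E[D_{S_t}\one_{\cA_t}],\qquad 
\E[V^\sharp(t)\one_{\cA_t}]=\E\Big[D_{S_t}\sum_{k\notin S_t}(1-\beta^{S_t}_k)\,\one_{\cA_t}\Big].
\]
\end{proposition}

\begin{proof}
For $\psi\in\Psi(\bx)$, let $S_s(\bx,\psi)=\{j:d_\psi(o,j)\leq s\}$. Let $(F,b)$ be feasible and $\psi=\psi^{F,b}$. Then $(F,b)$ is $t$-feasible exactly when $\cR\cap S_t(\bx,\psi)=\emptyset$, and in that case
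\begin{equation}\label{eq:same}
S_s(\bx,\psi)=S_s\qquad\text{for all }s\leq t.
\end{equation}
Indeed, if $j$ is in the tree of $o$, then $d_\psi(j,o)=0$, so $d_\psi(o,j)=W(o,j)$. If $j$ is in the tree of $k\in\cR$, then $d_\psi(j,k)=0$, so $W(o,j)\geq d_\psi(o,j)\geq d_\psi(o,k)>t$.

Fix $S\ni o$ with $|S|\leq N/2$, and let
\[
H_S(\bx,\psi)=\one\{S_t(\bx,\psi)=S,\ S_{t_0}(\bx,\psi)\in\cS\}.
\]
This function depends only on $\psi$ and $(x_i)_{i\in S}$. The reason is that gaps are non-negative, so it suffices to inspect paths from $o$ up to their first exit from $S$.

Under $\sigma_{F,\psi}$, every edge $i\to i^+$ has gap zero. So if $\cR\cap S=\emptyset$ and $\int H_S\,\di\sigma_{F,\psi}>0$, then $F$ restricts to a spanning tree $T$ of $S$ rooted at $o$, and
\[
\kappa^{|\cR|}\int H_S\,\di\sigma_{F,\psi}=\Big(\int H_S\,\di\sigma_{T,\psi}\Big)\prod_{k\in\cR}\kappa m_k\prod_{i\in U\setminus\cR}w_{ii^+}.
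\]
Here $\sigma_{T,\psi}$ is the corresponding product measure on $\Omega^S$.

Contract $S$ to one vertex, and join each $k\in U$ to that vertex by an extra edge of weight $\kappa m_k$. The forests extending $T$ correspond to the spanning trees of this network, with $\cR$ recording which extra edges are used. Their total weight is $\det(\sL_U+\kappa\sm_U)$. Those with $\cR=\emptyset$ have total weight $\det\sL_U$.

By Wilson's algorithm \cite[Chapter 4]{LP}, the weighted proportion of extensions in which $k$ is not in the tree of $o$ is the probability that the network walk from $k$ leaves $U$ through an extra edge. These probabilities solve $(\sL_U+\kappa\sm_U)\beta=\kappa m_U$. They therefore equal $\beta^S_k$, and in particular $0\leq\beta^S_k\leq1$.

Write $a_S(\psi)=\sum_T\int H_S\,\di\sigma_{T,\psi}$. By \eqref{eq:same} and \eqref{eq:chart},
\[
\E[V(t)\one_{\cA_t}\mid Y]=N!\sum_S\int_{\mathcal O}a_S\det(\sL_U+\kappa\sm_U)\,\di\psi
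=N!\sum_S\int_{\mathcal O}D_S\,a_S\det\sL_U\,\di\psi .
\]
By \eqref{eq:chart} summed over spanning trees only, the right-hand side is $\E[D_{S_t}\one_{\cA_t}\mid Y]$. Inserting $n_t(F)$ multiplies both integrands by $\sum_{k\in U}(1-\beta_k^S)$, which gives the second identity.
\end{proof}

\begin{proposition}[Growth of balls]\label{prop:growth}
There is $C_*=C_*(d,\Theta)$ with the following property. Let $t_0\geq1/N$ and $0<\kappa\leq N^{2/d-1}\log N$. For every integer $n\geq0$,
\[
\Prob\big[\cA_{t_0+8n/(\kappa N)}\big]\leq N^{C_*}\Big(2^{-n}+e^{-cN}+\Prob\big[S_{t_0}\in\cS,\ \Lambda_1(S_{t_0})<80\kappa\big]\Big),
\]
where $\Lambda_1$ is evaluated at $\psi^o$.
\end{proposition}

\begin{proof}
Let $t\geq t_0$. By \eqref{eq:Wgap} and the Lipschitz bound on gaps, the cells indexed by $S_t$ cover $Q_0=\Omega\cap B(X_o,1/(N\sqrt d))$. Lemma \ref{lem:spec}(ii) with $Q_1=\Omega$ gives $\Lambda_1(S_t)\geq cN^{-d}$. Together with Lemma \ref{lem:spec}(i) and $d\geq3$, this yields the deterministic bound
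\[
D_{S_t}\leq(1+C\kappa N^d)\exp(C\kappa N^{1-2/d})\leq N^{C_*}.
\]

Let $\mathcal B$ be the union of the event in \eqref{eq:small} and $\{S_{t_0}\in\cS,\ \Lambda_1(S_{t_0})<80\kappa\}$. On $\cA_t\setminus\mathcal B$, with $U=[N]\setminus S_t$,
\[
\sum_{k\in U}m_k\beta_k=\kappa\langle m_U,(\sL_U+\kappa\sm_U)^{-1}m_U\rangle\leq\frac{\kappa}{\Lambda_1(S_t)}\leq\frac1{80}.
\]
Hence $\sum_U\beta_k\leq N/4+N/8$. Since $|U|\geq N/2$, we get $\sum_U(1-\beta_k)\geq N/8$.

Put $v(t)=\E[V(t)\one_{\cA_t}]-N^{C_*}\Prob[\mathcal B]$, a non-increasing function. For $t'>t$, Lemma \ref{lem:ode} and Proposition \ref{prop:det} give
\[
v(t)-v(t')\geq\kappa\int_t^{t'}\E[V^\sharp(s)\one_{\cA_s}]\,\di s\geq\frac{\kappa N}8\int_t^{t'}v(s)\,\di s\geq\frac{\kappa N}{8}(t'-t)\,v(t').
\]
Thus $v(t+8/(\kappa N))\leq v(t)/2$. Since $v(t_0)\leq N^{C_*}$ and $V\geq1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rough}: bounded densities}
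Fix $o$, and write $\psi=\psi^o$ and $\nu=\nu_\psi$. We first claim that, with probability at least $1-N^{-A-C_*-2}$,
\begin{equation}\label{eq:net}
\nu(Q)\geq c|Q|-C\ell^d\qquad\text{for all convex }Q\subset\Omega .
\end{equation}
In the model \eqref{eq:exp}, $\E\exp(-\sum_jE_j\one_Q(Y_j))\leq e^{-N\mu(Q)/2}$. By Markov's inequality, \eqref{eq:net} holds for any single $Q$ with failure probability as small a power of $N$ as we wish. Take a union bound over the polynomially many simplices with vertices in $\Omega\cap N^{-2}\Z^d$. Every convex $Q\subset\Omega$ with $|Q|\geq1/N$ contains such a simplex of volume at least $c|Q|$: shrink a maximal inscribed simplex by half about its centroid, and round the vertices. This proves the claim.

Assume \eqref{eq:net}. For $\ell^2\leq h\leq2d$, consider the convex set $\Sigma_h=\{x\in\R^d:G_\psi(x,o)\leq h\}$. The function $G_\psi(\cdot,o)$ vanishes at $X_o$, and it is the sum of $\frac12\|\cdot-y_o\|^2$ and a $\Gamma$-invariant $\sqrt d$-Lipschitz function. Therefore
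\[
B(X_o,ch)\subset\Sigma_h\subset B(X_o,C).
\]
Folding a point into $\Omega$ does not increase $G_\psi(\cdot,o)$, so $|\Sigma_h|\leq C|\Sigma_h\cap\Omega|$.

By John's theorem, there is a centred ellipsoid $\mathsf E\supset\Sigma_h-\Sigma_h$ with $|\mathsf E|\leq C|\Sigma_h|$. Let $\mathsf E'=y_o+\frac h2\mathsf E^\circ$, where $\mathsf E^\circ$ is the polar body. Then $\diam\mathsf E'\leq C$ and $|\mathsf E'|\geq ch^d/|\Sigma_h|$.

If $y\in\partial\varphi_\psi(x)\cap\mathsf E'$, then $x\in\Sigma_h$. Otherwise $a:=G_\psi(x,o)>h$, and $x'=X_o+\frac ha(x-X_o)$ lies in $\Sigma_h$. The subgradient inequality $a\leq\langle y-y_o,x-X_o\rangle$ would then give $h\leq\langle y-y_o,x'-X_o\rangle\leq h/2$. Applying \eqref{eq:net} in each of the boundedly many cubes that meet $\mathsf E'$, we obtain
\[
\Theta|\Sigma_h|\geq\tilde\nu(\mathsf E')\geq ch^d/|\Sigma_h|-C\ell^d .
\]
Since $\ell^d\leq h^{d/2}$, it follows that $|\Sigma_h\cap\Omega|\geq ch^{d/2}$.

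Let $h_j=2^{j-1}\ell^2$ and $Q_j=\Sigma_{h_j}\cap\Omega$ for $j\geq1$. Stop at the first $j$ with $h_j\geq d$, for which $Q_j=\Omega$. Let $Q_0=\frac12(X_o+Q_1)$. If $x\in Q_0\cap L_k$, then $y_k-y_o$ is a subgradient of $G_\psi(\cdot,o)$ at $x$, so
\[
W(o,k)\leq G_\psi(X_o,k)\leq\langle y_k-y_o,x-X_o\rangle\leq G_\psi(2x-X_o,o)\leq\ell^2 .
\]
Thus the cells indexed by $S_{\ell^2}$ cover $Q_0$. The sum in Lemma \ref{lem:spec}(ii) is geometric, and $\Lambda_1(S_{\ell^2})\geq c\ell^{d-2}$.

Apply Proposition \ref{prop:growth} with $t_0=\ell^2$, $80\kappa=c\ell^{d-2}$, $\cS$ the family of all subsets, and $n=\lceil(A+C_*+2)\log_2N\rceil$. Then $8n/(\kappa N)\leq C\ell^2$. By a union bound over $o$, with probability at least $1-N^{-A}$ every ball $S_{C\ell^2}(o)$ has more than $N/2$ elements. Any two of these balls meet, and \eqref{eq:diamW} concludes. \qed

\section{Transport maps on the whole space}\label{sec:entire}

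A convex function $\varphi=\frac12\|\cdot\|^2+u$ on $\R^d$ has \emph{bounded displacement} if $u$ is Lipschitz. For a locally integrable $f\geq0$, let
\[
\Ent(f)=\int_{\R^d}(f\log f-f+1)\,\di x .
\]
In this section, constants may depend on the functions considered.

For a Lipschitz map $w:\R^d\to\R^k$, put
\[
\mathbb A_R=B_{4R}\setminus B_R,\qquad I_w(R)=\int_{B_R}|\nabla w|^2,\qquad O_w(R)=R^{-2}\min_{b\in\R^k}\int_{\mathbb A_R}|w-b|^2 .
\]
We fix cut-offs $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty(B_3;[0,1])$ equals $1$ on $B_2$. The next lemma, proved in Appendix \ref{app:liou}, will remove the boundary terms at infinity.

\begin{lemma}\label{lem:liou}
Suppose that $w$ is Lipschitz and that each of the following holds for large $R$:
\begin{enumerate}[(i)]
\item $I_w(R)\leq CR^{d-1}$;
\item $I_w(R)\leq C+CO_w(R)$;
\item for any fixed $t\geq1$ and $\zeta\in C_c^\infty(B_t)$, $\ \big|\int\nabla w(x)\,(\nabla\zeta)(x/R)\,\di x\big|\leq C_\zeta\big(R^{d/2}+I_w(tR)\big)$.
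\end{enumerate}
Then $\nabla w\in L^2(\R^d)$, and $O_w(R)\to0$ as $R\to\infty$.
\end{lemma}

\subsection{The entropy cost of a gap in the midpoints}
Let $\varphi$ have bounded displacement. We use Minty's parametrisation \cite{AA}: each $p\in\R^d$ is the midpoint of exactly one pair $(x,y)$ with $y\in\partial\varphi(x)$. Write
\[
x=p-v(p),\qquad y=p+v(p).
\]
The map $v$ is bounded, and it is $1$-Lipschitz by monotonicity. It is a gradient, because $x=\nabla(\varphi+\frac12\|\cdot\|^2)^*(2p)$.

\begin{proposition}\label{prop:ent}
Suppose that $\nabla\varphi$ pushes $f\di x$ to $g\,\di x$, with $\Ent(f)+\Ent(g)<\infty$. Let $\mathcal Z$ be the support of the image of $f\di x$ under $\frac12(\mathrm{id}+\nabla\varphi)$. Then
\[
2\,|\R^d\setminus\mathcal Z|\leq\Ent(f)+\Ent(g),\qquad \int_{\R^d}|\nabla v|^2\leq d\,\big(\Ent(f)+\Ent(g)\big).
\]
In particular, if $f=g=1$, then $\nabla\varphi$ is a translation.
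\end{proposition}

\begin{proof}
Let $J_\pm=\det(\mathrm{Id}\pm\nabla v)\in[0,2^d]$ and $J=\sqrt{J_+J_-}$. The matrix $\nabla v$ is symmetric with eigenvalues in $[-1,1]$, and $J^2=\det(\mathrm{Id}-(\nabla v)^2)$. Hence
\begin{equation}\label{eq:alg}
1-J\geq\frac{|\nabla v|^2}{2d},\qquad|\Div v|\leq|J_+-J_-|+C|\nabla v|^2 .
\end{equation}

Both $\varphi$ and $\varphi^*$ are finite, and so differentiable almost everywhere. Almost every point therefore has exactly one preimage under each of the maps $p\mapsto p\pm v(p)$. By the area formula, these maps push $J_\pm\di p$ to Lebesgue measure. The midpoint measure thus has density
\[
\eta=f(p-v)J_-=g(p+v)J_+ .
\]
Let $e=(\sqrt{J_+}-\sqrt{J_-})^2$. Change variables in both entropies, and use $\eta\log(\eta/J)-\eta\geq-J$ where $\eta>0$. This gives
\begin{equation}\label{eq:entlow}
\Ent(f)+\Ent(g)=\int\Big(2\eta\log\frac\eta J-2\eta+J_++J_-\Big)\geq\int e+2\int_{\{\eta=0\}}J .
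\end{equation}
In particular $e\in L^1$, and so $J_+-J_-\in L^2$.

Let $b$ be the average of $v$ on $\mathbb A_R$. By translation invariance of Lebesgue measure,
\[
\int\chi_R\big(p\pm(v-b)\big)J_\pm\,\di p=\int\chi_R .
\]
Add these two identities and expand $\chi_R$ about $p$. For large $R$, the first-order term and the remainder are supported in $\mathbb A_R$. The first-order term is $\int\langle\nabla\chi_R,v-b\rangle(J_+-J_-)$. Since $J_++J_--2=e-2(1-J)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:null}
\Big|\int\chi_R\,e-2\int\chi_R(1-J)\Big|\leq C\big(O_v(R)^{1/2}+O_v(R)\big).
\end{equation}

We check the hypotheses of Lemma \ref{lem:liou} for $w=v$. Condition (ii) follows from \eqref{eq:alg} and \eqref{eq:null}. It implies (i), because $v$ is bounded. For (iii), the symmetry of $\nabla v$ gives
\[
\int\langle\nabla v_i,(\nabla\zeta)(\cdot/R)\rangle=\int(\Div v)\,(\partial_i\zeta)(\cdot/R),
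\]
and we use \eqref{eq:alg} together with $J_+-J_-\in L^2$.

So $O_v(R)\to0$, and \eqref{eq:null} gives $\int e=2\int(1-J)$. Substituting in \eqref{eq:entlow},
\[
\Ent(f)+\Ent(g)\geq2\int(1-J)+2\int_{\{\eta=0\}}J\geq2\,|\{\eta=0\}| .
\]
Both claims follow, the second by \eqref{eq:alg}.
\end{proof}

\subsection{Rigidity outside a common hole}

\begin{lemma}\label{lem:rigid}
Suppose that $\varphi=\frac12\|\cdot\|^2+u$ has bounded displacement, and that $\nabla\varphi$ pushes $\one_{\R^d\setminus B_r}\di x$ to itself. Suppose also that $(e^{t\Delta}\nabla u)(0)\to0$ along some sequence $t\to\infty$. Then $u$ is constant outside $B_r$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:ent} and the Sobolev inequality, $v-b\in L^{2d/(d-2)}$ for some $b\in\R^d$. Since $\nabla u(p-v)=2v$ and $J_-\leq2^d$, also $\nabla u-2b\in L^{2d/(d-2)}$. The last hypothesis forces $b=0$. By H\"older's inequality, $I_u(R)\leq CR^2$. This gives condition (i) of Lemma \ref{lem:liou} for $w=u$.

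Write $y=x+\nabla u(x)$. For every compactly supported Lipschitz function $\zeta$,
\begin{equation}\label{eq:pres}
\int_{\R^d\setminus B_r}\big(\zeta(y)-\zeta(x)\big)\di x=0 .
\end{equation}
Taking a rescaled smooth test function and expanding to second order gives (iii).

Next take $\zeta=\chi_R^2(u-a)$, where $a$ is the average of $u$ on $\mathbb A_R$. Convexity of $\varphi$ gives $u(y)-u(x)\geq\frac12\|\nabla u(x)\|^2$. For large $R$ we also have
\[
|\chi_R^2(y)-\chi_R^2(x)|\leq C\big(R^{-1}\chi_R(y)\|\nabla u\|+R^{-2}\|\nabla u\|\big)\one_{\mathbb A_R}(x).
\]
Let $T=\int_{\R^d\setminus B_r}\chi_R^2(y)\|\nabla u\|^2\di x$. Then \eqref{eq:pres} gives
\[
\tfrac12T\leq\int|\chi_R^2(y)-\chi_R^2(x)|\,|u(x)-a|\,\di x\leq C\big(T^{1/2}+R^{-1}I_u(4R)^{1/2}\big)O_u(R)^{1/2}.
\]
Hence $\int_{B_R\setminus B_r}\|\nabla u\|^2\leq C(O_u(R)+O_u(R)^{1/2})$. This gives (ii), so $O_u(R)\to0$. The same inequality now shows that $\nabla u=0$ almost everywhere outside $B_r$.
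\end{proof}

\section{Exact asymptotics}\label{sec:exact}

From now on, $\rho=\mu$ is the uniform measure on $\Omega$.

\subsection{The longest edge}

\begin{proposition}\label{prop:disp}
For every $A>0$ there is $C_0=C_0(d,A)$ such that, for each $o$ and large $N$, the following holds with probability at least $1-N^{-A}$:
\begin{equation}\label{eq:disp}
M(\psi^o)\leq C_0\ell,\qquad \|e^{s^2\Delta}\nabla u_{\psi^o}\|_\infty\leq C_0\,\ell\,(\ell/s)^{1/2}\quad\text{for all }s=2^j\ell\leq1,\ j\geq0 .
\end{equation}
On this event, $\max_i\|X_i-Y_i\|\leq C_0\ell$.
\end{proposition}

\begin{proof}
Write $u,M,\nu$ for $u_{\psi^o},M(\psi^o),\nu_{\psi^o}$. Let $\mathsf p_t$ be the heat kernel of $\mathbb T=\R^d/2\Z^d$, and define
\[
\zeta_s=\int_{s^2}^\infty\nabla\mathsf p_t\,\di t,\qquad\Xi_s=\zeta_s*\tilde\nu,\qquad\text{so that}\quad\Div\Xi_s=1-e^{s^2\Delta}\tilde\nu .
\]

\emph{The linear problem.} The field $\zeta_s$ has mean zero. For $s\leq1$, Gaussian bounds give $\|\zeta_s(x)\|\leq C(s+\dist(x,2\Z^d))^{1-d}$ and $|\nabla\zeta_s|\leq Cs^{-d}$. Since $d\geq3$, it follows that $\int_{\mathbb T}\|\zeta_s\|^2\leq Cs^{2-d}$.

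In the model \eqref{eq:exp}, $\Xi_s(z)=\sum_jE_j\hat\zeta(Y_j)/\sum_jE_j$. Here $\hat\zeta(y)$ is the sum of $\zeta_s(z-\cdot)$ over the $2^d$ images of $y$ in $\mathbb T$, so $\E\hat\zeta(Y_j)=0$. Apply Bernstein's inequality, with a union bound over the values of $s$ and over an $N^{-2}$-net of points $z$. With probability at least $1-N^{-A}$,
\begin{equation}\label{eq:Xi}
\|\Xi_s\|_\infty\leq C\big(\ell^{d/2}s^{1-d/2}+\ell^ds^{1-d}\big)\leq C\ell(\ell/s)^{1/2}\qquad\text{for all }s=2^j\ell\leq1 .
\end{equation}
By the maximum principle for the heat equation, we then have $\|\Xi_s\|_\infty\leq C\ell$ for all $s\geq\ell$.

\emph{The nonlinear error.} We have $\Xi_s(z)=\int_{\mathbb T}\zeta_s(z-x-\nabla u(x))\,\di x$. Expand in $\nabla u$. The term of order zero vanishes. The term of order one is $e^{s^2\Delta}\nabla u(z)$, because $-\Delta\zeta_s=\nabla\mathsf p_{s^2}$. For $t\geq M^2$, unfolding the periodised Gaussian gives $\int_{\mathbb T}\sup_{B(x,M)}|\nabla^3\mathsf p_t|\,\di x\leq Ct^{-3/2}$. Therefore
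\begin{equation}\label{eq:lin}
\|\Xi_s-e^{s^2\Delta}\nabla u\|_\infty\leq CM^2/s\qquad\text{for all }s\geq M .
\end{equation}

\emph{Compactness.} We claim that \eqref{eq:Xi} forces $M/\ell$ to be bounded. If not, take a sequence of configurations satisfying \eqref{eq:Xi} with $M/\ell\to\infty$. Choose $z$ where the maximum defining $M$ is attained, and replace $u$ by $M^{-2}(u(z+M\,\cdot)-u(z))$. These functions are $1$-Lipschitz. Along a subsequence they converge locally uniformly to some $u_\infty$ such that $\varphi_\infty=\frac12\|\cdot\|^2+u_\infty$ is convex, and their gradients converge almost everywhere. Moreover, $\partial\varphi_\infty(0)$ contains a unit vector.

The rescaled measures $\tilde\nu$ have uniformly bounded mass on unit balls, and they converge vaguely to $(\nabla\varphi_\infty)_\#\di x$. Since $\ell/M\to0$ and $\|\Xi_\ell\|_\infty/M\to0$, the formula for $\Div\Xi_\ell$ shows that this limit is Lebesgue measure. By Proposition \ref{prop:ent}, $\nabla u_\infty$ is constant, and so it is a unit vector.

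On the other hand, \eqref{eq:lin} with $s=RM$ gives $\|e^{R^2\Delta}\nabla u_\infty\|_\infty\leq C/R$ for every $R\geq1$. This is a contradiction, so $M\leq C\ell$.

The second bound in \eqref{eq:disp} follows from \eqref{eq:Xi} and \eqref{eq:lin} when $s\geq M$, and from $\|\nabla u\|_\infty\leq M$ otherwise.
\end{proof}

We now fix $C_0$ to be the constant for $A=C_*+3$.

\subsection{Blow-up limits}
For $z\in\Omega$, consider the rescaled reflected samples
\[
\rho_N^z=\frac1{\log N}\sum_{i,\gamma}\delta_{(\gamma X_i-z)/\ell},\qquad\mu_N^z=\frac1{\log N}\sum_{i,\gamma}\delta_{(\gamma Y_i-z)/\ell}.
\]
Both have expectation equal to Lebesgue measure. Let $\Omega_N=\Omega\cap\lceil1/\ell\rceil^{-1}\Z^d$, and put $\theta=2^{d-1}/d=2\omega_dr_d^d$.

\begin{lemma}\label{lem:ldp}
There are events $\mathcal G_N$, with $\Prob[\mathcal G_N]\to1$, with the following properties. On $\mathcal G_N$, \eqref{eq:disp} holds for $o=1$. Along any sequence $N\to\infty$ of samples in $\mathcal G_N$ and centres $z\in\Omega_N$, a subsequence of $(\rho_N^z,\mu_N^z)$ converges vaguely to some $(f\di x,g\,\di x)$ with
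\[
\Ent(f)+\Ent(g)\leq\theta .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and $a,b\in C_c(B_R)$. Suppose that $z$ is within distance $R\ell$ of exactly $d-k$ facets of $\Omega$. There are $O(N^{k/d})$ such $z$ in $\Omega_N$, and $B(z,R\ell)$ is covered by $j=2^{d-k}$ of the cubes $\gamma\Omega$. By Jensen's inequality over these cubes, a uniform point $X$ satisfies
\[
\E\exp\Big(\frac1j\sum_\gamma a\big((\gamma X-z)/\ell\big)\Big)\leq1+\frac{\ell^d}j\int(e^a-1).
\]
By independence and Markov's inequality, the bound
\begin{equation}\label{eq:dv}
\int a\,\di\rho_N^z-\int(e^a-1)+\int b\,\di\mu_N^z-\int(e^b-1)\leq\theta+\varepsilon
\end{equation}
fails with probability at most $N^{-(\theta+\varepsilon)/j}$. Since $\theta/j=2^{k-1}/d\geq k/d$, it holds for all $z\in\Omega_N$ with probability tending to one.

Enumerate a countable family of pairs $(a,b)$ that is uniformly dense in $C_c(B_R)^2$ for every integer $R$. Let $\mathcal G_N$ require \eqref{eq:disp} for $o=1$, and \eqref{eq:dv} for all $z\in\Omega_N$ and the first $n_N$ pairs, with $\varepsilon=1/n_N$. Here $n_N\to\infty$ sufficiently slowly. These inequalities bound the local masses, which gives vague compactness. They pass to the limit. Finally, for a Radon measure $\alpha\geq0$, the supremum over $a$ of $\int a\,\di\alpha-\int(e^a-1)$ equals $\Ent(f)$ if $\alpha=f\di x$, and is infinite otherwise.
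\end{proof}

\begin{lemma}\label{lem:blow}
Consider a sequence $N\to\infty$ of samples satisfying \eqref{eq:disp} for $o=1$, and centres $z\in\Omega$, such that $(\rho_N^z,\mu_N^z)\to(f\di x,g\,\di x)$ vaguely. Along a subsequence, the $C_0$-Lipschitz functions
\[
u_N=\ell^{-2}\big(u_{\psi^1}(z+\ell\,\cdot)-u_{\psi^1}(z)\big)
\]
converge locally uniformly to a function $u$ with the following properties.
\begin{enumerate}[(i)]
\item $\varphi=\frac12\|\cdot\|^2+u$ is convex, and $\nabla\varphi$ pushes $f\di x$ to $g\,\di x$.
\item Every point of the set $\mathcal Z$ of Proposition \ref{prop:ent} is a limit of rescaled midpoints $(\gamma Z_i-z)/\ell$.
\item $\|e^{4^j\Delta}\nabla u\|_\infty\leq C_02^{-j/2}$ for all integers $j\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convergence follows from the Arzel\`a--Ascoli theorem, and (iii) from \eqref{eq:disp}. The rescaled reflected matching is a coupling of $\rho_N^z$ and $\mu_N^z$. It is supported in the subdifferential of $\frac12\|\cdot\|^2+u_N$, and so in $\{\|x-y\|\leq C_0\}$. A subsequential vague limit therefore has marginals $f\di x$ and $g\,\di x$, and is supported in $\partial\varphi$. It must equal $(\mathrm{id},\nabla\varphi)_\#(f\di x)$. This gives (i). The midpoint measures also converge vaguely, which gives (ii).
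\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the upper bound}
Fix $\varepsilon>0$ and $K\geq C_0$, and put $t_0=(r_d^2+3\varepsilon)\ell^2$. Let $\cS$ be the family of sets that contain $\{i:\|Y_i-q\|\leq2K\ell\}$ for some $q\in\Omega$.

\smallskip
\emph{Step 1: for large $N$, on $\mathcal G_N$, we have $S_{t_0}(o)\in\cS$ for every $o$.}
Suppose this fails along a sequence of samples and roots. Choose $z\in\Omega_N$ within $\sqrt d\,\ell$ of $Z_o$. Pass to a subsequence as in Lemmas \ref{lem:ldp} and \ref{lem:blow}, along which also $(Z_o-z)/\ell\to p_*$. By Proposition \ref{prop:ent},
\[
|\R^d\setminus\mathcal Z|\leq\theta/2=\omega_dr_d^d .
\]
For a unit vector $e$, let $a(e)$ be the length of $\{t>0:p_*+te\notin\mathcal Z\}$. In polar coordinates, $|\R^d\setminus\mathcal Z|\geq\frac1d\int_{\mathbb S^{d-1}}a(e)^d\,\di e$. So there is $e$ with $a(e)\leq r_d$.

Put $K'=2K+C_0$ and fix a small $\delta>0$. Since $\R^d\setminus\mathcal Z$ has finite volume, we can choose $p^*\in\mathcal Z$ far along the ray $p_*+\R_+e$ so that every point of $\overline B(p^*,K')$ is within $\delta$ of $\mathcal Z$.

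The gaps of $\mathcal Z$ on the segment $[p_*,p^*]$ have total length at most $r_d$, so the sum of their squared lengths is at most $r_d^2$. Jump over the longest gaps and take short steps elsewhere. This gives a finite chain from $p_*$ to $p^*$, lying in $\mathcal Z$ except possibly for its first point, whose squared steps sum to at most $r_d^2+\varepsilon$.

By Lemma \ref{lem:blow}(ii), for large $N$ this chain is approximated by a chain of rescaled midpoints that starts at $(Z_o-z)/\ell$ and has sum at most $r_d^2+2\varepsilon$. For large $N$, every point of $\overline B(p^*,K')$ is also within $2\delta$ of a rescaled midpoint. The chain can thus be continued to any rescaled midpoint in this ball by $O(K'/\delta)$ steps of length $O(\delta)$. These add at most $\varepsilon$ to the sum if $\delta$ was chosen small enough.

By \eqref{eq:mid}, $W(i,j)\leq\|\gamma Z_i-\gamma'Z_j\|^2$ for all $\gamma,\gamma'\in\Gamma$. So $i\in S_{t_0}(o)$ whenever an image of $Z_i$ lies within $K'\ell$ of $z+\ell p^*$. Let $q\in\Omega$ belong to the $\Gamma$-orbit of $z+\ell p^*$. Since $\|Z_i-Y_i\|\leq C_0\ell$, every $i$ with $\|Y_i-q\|\leq2K\ell$ lies in $S_{t_0}(o)$. This is a contradiction.

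\smallskip
\emph{Step 2: growth.} Fix $o$. Suppose that $M(\psi^o)\leq C_0\ell$ and that $S_{t_0}\in\cS$, with centre $q$. Let $Q_j=\Omega\cap\overline B(q,2^jK\ell)$ for $j\geq0$, stopping when $Q_j=\Omega$. The cells indexed by $S_{t_0}$ cover $Q_0$. On $Q_j$ we have $\|\nabla\varphi_{\psi^o}-q\|\leq2^{j+1}K\ell$, so $\varphi_{\psi^o}$ is $4(2^jK\ell)^2$-flat there. Lemma \ref{lem:spec}(ii) gives
\[
\Lambda_1(S_{t_0})\geq c_1(K\ell)^{d-2},\qquad c_1=c_1(d)>0 .
\]

Take $80\kappa=c_1(K\ell)^{d-2}$, which is admissible in Proposition \ref{prop:growth} for large $N$. Take $n=\lceil(C_*+3)\log_2N\rceil$. Then $8n/(\kappa N)\leq C_1K^{2-d}\ell^2$, with $C_1=C_1(d)$. By our choice of $C_0$,
\[
\Prob\big[S_{t_0}\in\cS,\ |S_{t_0+C_1K^{2-d}\ell^2}|\leq N/2\big]\leq3N^{-3}.
\]
Sum over $o$ and use Step 1. With probability tending to one, any two balls of radius $t_0+C_1K^{2-d}\ell^2$ meet, and so
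\[
\mathcal D_N\leq2\big(r_d^2+3\varepsilon+C_1K^{2-d}\big)\ell^2 .
\]
Since $\varepsilon$ is arbitrarily small and $K$ is arbitrarily large, the upper bound follows.

\subsection{Proof of Theorem \ref{thm:main}: the lower bound}
Fix $0<r<r_d$. On the middle third of one edge of $\Omega$, choose $N^{1/d-o(1)}$ centres at mutual distance more than $2\ell\log N$. Fix a metric for vague convergence. Given a sequence $\varepsilon_N\to0$, call a centre $z$ \emph{isolating} if:
\begin{enumerate}[(a)]
\item each sample has exactly one point in $B(z,r\ell)$, and this point lies in $B(z,N^{-1/d})$;
\item the restrictions of $\rho_N^z$ and $\mu_N^z$ to $B_{\log N}\setminus B_r$ are within $\varepsilon_N$ of $\one_{\R^d\setminus B_r}\di x$.
\end{enumerate}

\smallskip
\emph{Step 1: with probability tending to one, there are two isolating centres.}
Replace the samples by independent Poisson processes of intensity $N$ on $\Omega$. The events (a) and (b), over all centres, are then independent. The probability of (b) is the same for all centres. By the law of large numbers it is at least $1/2$, provided $\varepsilon_N\to0$ slowly enough. Since $|B(z,r\ell)\cap\Omega|=2^{1-d}\omega_dr^d\ell^d$, the probability of (a) is
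\[
c\exp\big(-2^{2-d}\omega_dr^d\log N\big)=cN^{-(r/r_d)^d/d}.
\]
So the probability of having fewer than two isolating centres is at most $\exp(-N^{c'})$, for some $c'=c'(r,d)>0$. Conditioning both processes to have $N$ points, an event of probability at least $c/N$, returns us to the original samples.

\smallskip
\emph{Step 2: gaps at an isolating centre.}
Take any sequence of samples in $\mathcal G_N$ and isolating centres $z$, and write $\psi=\psi^1$. Let $X_k$ and $Y_{k'}$ be the two points in (a). Lemma \ref{lem:blow} applies with $f=g=\one_{\R^d\setminus B_r}$. By Lemma \ref{lem:rigid}, along a subsequence the limit $u$ equals a constant $a$ outside $B_r$, while $u(0)=0$.

Now use \eqref{eq:gaplower}. The functions $u_N$ converge locally uniformly and are $C_0$-Lipschitz, so the quadratic term dominates at large distances. We obtain
\begin{equation}\label{eq:inout}
\min_{j\neq k'}G_\psi(X_k,j)\geq\Big(\frac{r^2}2-a-o(1)\Big)\ell^2,\qquad
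\min_{i\neq k}G_\psi(X_i,k')\geq\Big(\frac{r^2}2+a-o(1)\Big)\ell^2 .
\end{equation}
If $k\neq k'$, both minima are zero, being attained at $j=k$ and $i=k'$. This is impossible for large $N$, because the right-hand sides have positive sum.

The sequence was arbitrary. Hence for large $N$, uniformly over $\mathcal G_N$ and over isolating centres, we have $k=k'$ and
\begin{equation}\label{eq:slack}
\min_{j\neq k}G_\psi(X_k,j)+\min_{i\neq k}G_\psi(X_i,k)\geq(r^2-o(1))\ell^2 .
\end{equation}

\smallskip
\emph{Step 3: two centres.} Let $k_1,k_2$ be the indices at two isolating centres. By \eqref{eq:Wgap}, $W(k_1,k_2)$ is the total gap along a simple path from $k_1$ to $k_2$ and a simple path back. If one of these paths is a single edge, then \eqref{eq:gaplower} gives $W(k_1,k_2)\geq c(\ell\log N)^2$. Otherwise each path has distinct first and last edges. These four edges leave and enter each of $k_1$ and $k_2$, so \eqref{eq:slack} applies twice. In both cases
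\[
\mathcal D_N\geq(2r^2-o(1))\ell^2 .
\]
Letting $r\uparrow r_d$ gives the lower bound.

\subsection{Proof of Theorem \ref{thm:main}: conclusion}
We have shown that $\mathcal D_N/\ell^2\to2r_d^2$ in probability. Since $\mathcal D_N\leq d$, Theorem \ref{thm:rough} shows that all moments of $\mathcal D_N/\ell^2$ are bounded. The convergence therefore holds in every $L^q$, $q<\infty$.

For \eqref{eq:haus}, it remains to check that $d_H(\spt\rho_N\cup\spt\mu_N,\Omega)/\ell\to r_d$ in probability. Suppose that, along a sequence of samples in $\mathcal G_N$, both samples avoid a ball of radius $r\ell$ centred in $\Omega$. Then so do their reflections. Lemma \ref{lem:ldp} gives limits $f,g$ that vanish on a ball of radius $r$. Thus $2\omega_dr^d\leq\theta$, that is, $r\leq r_d$. Conversely, for $r<r_d$, Step 1 of the lower bound applies unchanged when (a) asks for no point of either sample in $B(z,r\ell)$. \qed

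\appendix

\section{The Poincar\'e inequality on a flat set}\label{app:poinc}

\begin{proof}[Proof of Lemma \ref{lem:poinc}]
We may assume $h>0$. By exhausting $\Int Q$ with homothetic copies of $Q$, we may also assume that $\partial Q$ meets each $L_i\cap L_j$ in an $\mathcal H^{d-1}$-null set. Intersections of three cells are $\mathcal H^{d-1}$-null, because all cells have interior.

Let $a$ be an affine function such that $\varphi_\psi-a$ has oscillation at most $h$ on $Q$. The function $(x,s)\mapsto\varphi_{\psi+s\xi}(x)$ is convex. By Pr\'ekopa's theorem \cite{Prekopa},
\[
P(s)=\int_Q e^{-(\varphi_{\psi+s\xi}-a)/h}\,\di x
\]
is log-concave. Write $\varpi=e^{-(\varphi_\psi-a)/h}$. As $s$ increases, the facet $L_i\cap L_j$ moves into $L_i$ at speed $(\xi_i-\xi_j)/\|y_i-y_j\|$. Therefore
\[
P'(0)=\frac1h\int_Q\xi\varpi,\qquad
P''(0)=\frac1{h^2}\int_Q\xi^2\varpi-\frac1h\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{\|y_i-y_j\|}\int_{Q\cap L_i\cap L_j}\varpi\,\di\mathcal H^{d-1}.
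\]
The inequality $P''(0)\leq P'(0)^2/P(0)$ now reads
\[
\min_{b\in\R}\int_Q|\xi-b|^2\varpi\leq h\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{\|y_i-y_j\|}\int_{Q\cap L_i\cap L_j}\varpi\,\di\mathcal H^{d-1}.
\]
On $Q$, the weight $\varpi$ varies by a factor of at most $e$, and the density of $\rho$ is at least $\Theta^{-1}$. The lemma follows with $C=e\Theta$.
\end{proof}

\section{A Liouville lemma}\label{app:liou}

\begin{proof}[Proof of Lemma \ref{lem:liou}]
Write $I=I_w$, and suppose that $I(R)\to\infty$. By (i), $I(R)/R^{d-1/2}\to0$. Let $R_n$ maximise this ratio on $[n,\infty)$. Then $I(tR_n)\leq t^{d-1/2}I(R_n)$ for all $t\geq1$. Define
\[
w_n=R_n^{d/2-1}I(R_n)^{-1/2}\big(w(R_n\,\cdot)-b_n\big),
\]
with $b_n$ chosen so that $w_n$ has zero average on $B_1$. Then $\int_{B_t}|\nabla w_n|^2\leq t^{d-1/2}$ for $t\geq1$. Along a subsequence, $w_n$ converges to some $w_\infty$, weakly in $H^1_{\mathrm{loc}}$ and strongly in $L^2_{\mathrm{loc}}$.

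By (iii) and (i), for every test function $\zeta$,
\[
\Big|\int\nabla w_n\,\nabla\zeta\Big|\leq C_\zeta\Big(I(R_n)^{-1/2}+\big(I(R_n)/R_n^d\big)^{1/2}\Big)\longrightarrow0 .
\]
So $w_\infty$ is harmonic. The averages of $|\nabla w_\infty|^2$ on large balls tend to zero, so $w_\infty$ is constant by the mean value property. Hence
\[
\frac{O_w(R_n)}{I(R_n)}=\min_b\int_{\mathbb A_1}|w_n-b|^2\longrightarrow0,
\]
which contradicts (ii). Thus $\nabla w\in L^2$. The Poincar\'e inequality on the annulus then gives $O_w(R)\leq C\int_{\mathbb A_R}|\nabla w|^2\to0$.
\end{proof}

\end{document}
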